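# A Short Proof of Sparse Recovery with Pre-Gaussian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an $m\times N$ matrix with independent mean-zero entries satisfying $\mathbf{E}|a_{i,j}|\ge\mu>0$ and $\mathbf{E}|a_{i,j}|^{2k}\le(2k)!\,\theta^{2k}$ for all $k\ge1$. Foucart and Lai proved that, except with probability exponentially small in $m$, all $s$-sparse vectors are recovered by $\ell_1$-minimization once $m\ge C\,s\ln(eN/s)$, with constants depending only on $\theta/\mu$. We give a short self-contained proof of this theorem, based on rounding to integer points and on a single one-sided Chernoff bound. It yields a constant $C$ of order $(\theta/\mu)^2$ instead of $(\theta/\mu)^4$.

**Key Words:** compressed sensing, $\ell_1$-minimization, pre-Gaussian random variables, integer rounding, Riesz products.

## 1 Introduction

A vector $\mathbf{x}\in\mathbb{R}^N$ is called $s$-sparse if at most $s$ of its components are nonzero, where $1\le s\le N$ is an integer. A basic task in Compressed Sensing is to find matrices $A\in\mathbb{R}^{m\times N}$ with few rows for which every such vector is the unique solution of

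$$\underset{\mathbf{x}'\in\mathbb{R}^N}{\text{minimize}}\ \|\mathbf{x}'\|_1\quad\text{subject to } A\mathbf{x}'=A\mathbf{x}. \tag{P$_1$}$$

Since the work of Candès and Tao [3] and of Donoho [5], Gaussian matrices have been known to do so with high probability when $m\ge C\,s\ln(eN/s)$. The usual explanation is the Restricted Isometry Property. For entries that merely have subexponential tails, also called pre-Gaussian, this property can require $m$ to be of order $s\ln^2(eN/s)$, see [1].

Foucart and Lai [7, Theorem 6.1] showed that the extra logarithm is not needed for recovery. Their theorem concerns matrices whose entries are independent, though not necessarily identically distributed, and satisfy

$$\mathbf{E}(a_{i,j})=0,\qquad \mathbf{E}|a_{i,j}|\ge\mu,\qquad \mathbf{E}|a_{i,j}|^{2k}\le(2k)!\,\theta^{2k}\quad\text{for all integers } k\ge1, \tag{1}$$

with $\mu,\theta>0$. They established a modified Restricted Isometry Property by means of symmetrization, Khintchine's and Bernstein's inequalities, and a covering argument. Recovery then followed from a decomposition of kernel vectors into blocks. Related results appear in [6] and [10, Theorem 7.3].

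The shortest later approach known to us is the small-ball method [11], in the form used by Dirksen, Lecué, and Rauhut [4] for identically distributed rows. It needs the Paley–Zygmund inequality, a lower bound for empirical processes (resting on bounded differences, symmetrization, and contraction), a block decomposition, and an estimate for order statistics. Lecué and Mendelson [12] combine small-ball and VC-dimension estimates with Maurey's empirical method, and their failure probability contains a term that decays polynomially in $N$. Both papers allow much heavier tails than (1).

The purpose of this note is to prove the theorem of Foucart and Lai, restated as Theorem 5.1, without these tools. The idea is the following. Take a vector $\mathbf{v}$ that carries at least half of its $\ell_1$-norm on $s$ components, scale it so that $\|\mathbf{v}\|_1=4s$, and round it toward zero to get an integer vector $\mathbf{u}$. Then $\mathbf{v}$ is an average of integer vectors $\mathbf{z}$ pointing roughly in the direction of $\mathbf{u}$. We write down a test vector $\boldsymbol{\eta}^{\mathbf{u}}\in[-1,1]^m$ for which each inequality

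$$\langle\boldsymbol{\eta}^{\mathbf{u}},A\mathbf{z}\rangle>0$$

fails with exponentially small probability. There are few enough pairs $(\mathbf{u},\mathbf{z})$ for all these inequalities to hold at once, and averaging them gives $A\mathbf{v}\ne0$.

Both ingredients have a history. Rounding to integer points of an $\ell_1$-ball, with the remainder handled by convexity, is the device in Makovoz's proof [14] of the width estimate of Garnaev and Gluskin [8], see also [13, Chapter 14]. That proof, written for rows distributed uniformly on the sphere, is the closest precursor of ours. It uses both an upper and a lower bound for $\|A\mathbf{u}\|_1$ at integer points. Here one sign condition replaces the two bounds, and the radius $4s$ does not depend on the distributions. Our test vector is built from the bounded Riesz product that goes back to Salem and Zygmund [16], a classical means of proving Khintchine's inequality in $L_1$, see also [2]. Its role is that of the vector $\operatorname{sgn}(A\mathbf{u})$ in one-bit Compressed Sensing with Gaussian matrices [15]. The contribution of this note is the combination of these two devices.

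Section 2 contains two computations about a single row, and Section 3 turns them into the tail estimate. The rounding argument, which is deterministic, occupies Section 4. A union bound completes the proof in Section 5. No result from the literature is used along the way. As in [7], only exactly sparse vectors and noiseless measurements are considered.

## 2 Preliminary Results

Throughout this section, $\xi_1,\ldots,\xi_N$ are independent mean-zero random variables. We first construct a bounded function having prescribed correlations with them.

**Proposition 2.1** *For every $\mathbf{u}\in\mathbb{R}^N\setminus\{0\}$, there is a real-valued function $\eta$ of $\xi_1,\ldots,\xi_N$ such that*

$$|\eta|\le1\qquad\text{and}\qquad \mathbf{E}(\eta\,\xi_j)=\frac{u_j}{4\|\mathbf{u}\|_2}\,\mathbf{E}|\xi_j|,\quad j=1,\ldots,N.$$

**Proof.** Put $\epsilon_j:=\operatorname{sgn}(\xi_j)-\mathbf{E}\operatorname{sgn}(\xi_j)$, so that $|\epsilon_j|\le2$, $\mathbf{E}(\epsilon_j)=0$, and $\mathbf{E}(\epsilon_j\xi_j)=\mathbf{E}|\xi_j|$. With $t_j:=u_j/(2\|\mathbf{u}\|_2)$ and $\mathrm{i}=\sqrt{-1}$, define

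$$R:=\prod_{j=1}^N(1+\mathrm{i}\,t_j\epsilon_j),\qquad \eta:=\frac12\operatorname{Im}R.$$

Then $|R|^2\le\prod_j(1+4t_j^2)\le\exp\big(4\sum_jt_j^2\big)=e$, so $|\eta|\le1$. The factors of $R$ are independent and have mean one, so

$$\mathbf{E}(R\,\xi_j)=\mathbf{E}\big((1+\mathrm{i}\,t_j\epsilon_j)\,\xi_j\big)=\mathrm{i}\,t_j\,\mathbf{E}|\xi_j|.$$

It remains to take imaginary parts. ■

The second computation is the only place where the higher moments enter.

**Proposition 2.2** *Assume that $\mathbf{E}|\xi_j|^{2k}\le(2k)!$ for all $j$ and all $k\ge1$. Let $X:=\sum_jw_j\xi_j$ with $\|\mathbf{w}\|_2\le1/3$. Then every random variable $\eta$ with values in $[-1,1]$ satisfies*

$$\mathbf{E}\exp(-\eta X)\le1-\mathbf{E}(\eta X)+8\|\mathbf{w}\|_2^2.$$

**Proof.** The inequality $e^{-r}\ge1-r$ can be rewritten as

$$e^r\le1+r+2(\cosh r-1),\qquad r\in\mathbb{R}. \tag{2}$$

For $|t|\le1/3$, taking $r=t\xi_j$ and expanding the hyperbolic cosine gives

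$$\mathbf{E}\exp(t\xi_j)\le1+2\sum_{k\ge1}t^{2k}\le\exp(3t^2).$$

By independence, $\mathbf{E}\cosh X\le\exp(3\|\mathbf{w}\|_2^2)\le1+4\|\mathbf{w}\|_2^2$, the last step because $e^r\le1+4r/3$ on $[0,1/3]$. Now apply (2) with $r=-\eta X$ and use $\cosh(\eta X)\le\cosh X$. ■

## 3 A One-Sided Tail Estimate

In this section we treat one pair of vectors at a time. We say that $\mathbf{z}\in\mathbb{R}^N$ is *aligned with* $\mathbf{u}\in\mathbb{R}^N\setminus\{0\}$ if

$$u_jz_j\ge u_j^2\quad\text{for all } j\qquad\text{and}\qquad\|\mathbf{z}\|_2\le3\|\mathbf{u}\|_2. \tag{3}$$

**Theorem 3.1** *Let $A\in\mathbb{R}^{m\times N}$ have independent entries satisfying (1). For every $\mathbf{u}\in\mathbb{R}^N\setminus\{0\}$, there is a random vector $\boldsymbol{\eta}^{\mathbf{u}}\in[-1,1]^m$ such that, for every $\mathbf{z}$ aligned with $\mathbf{u}$,*

$$\mathbf{P}\big(\langle\boldsymbol{\eta}^{\mathbf{u}},A\mathbf{z}\rangle\le0\big)\le\exp\Big(-\frac{\mu^2m}{5000\,\theta^2}\Big).$$

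**Proof.** Dividing $A$ and $\mu$ by $\theta$, we may assume that $\theta=1$. In particular, $\mu\le(\mathbf{E}\,a_{1,1}^2)^{1/2}\le\sqrt2$. Let $\eta_i$ be the function that Proposition 2.1 associates with $\mathbf{u}$ and the $i$th row of $A$, and let $\boldsymbol{\eta}^{\mathbf{u}}:=(\eta_1,\ldots,\eta_m)$.

Given $\mathbf{z}$ aligned with $\mathbf{u}$, set $\mathbf{w}:=\mu\,\mathbf{z}/(600\|\mathbf{u}\|_2)$. The two conditions in (3) give, respectively,

$$\mathbf{E}\big(\eta_i(A\mathbf{w})_i\big)=\frac{\mu}{2400\,\|\mathbf{u}\|_2^2}\sum_{j=1}^Nu_jz_j\,\mathbf{E}|a_{i,j}|\ge\frac{\mu^2}{2400}\qquad\text{and}\qquad\|\mathbf{w}\|_2\le\frac{\mu}{200}\le\frac13.$$

Hence, by Proposition 2.2,

$$\mathbf{E}\exp\big(-\eta_i(A\mathbf{w})_i\big)\le1-\frac{\mu^2}{2400}+\frac{\mu^2}{5000}\le\exp\Big(-\frac{\mu^2}{5000}\Big).$$

The variables $\eta_i(A\mathbf{w})_i$ depend on different rows, so they are independent. Markov's inequality therefore yields

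$$\mathbf{P}\big(\langle\boldsymbol{\eta}^{\mathbf{u}},A\mathbf{z}\rangle\le0\big)\le\mathbf{E}\exp\big(-\langle\boldsymbol{\eta}^{\mathbf{u}},A\mathbf{w}\rangle\big)\le\exp\Big(-\frac{\mu^2m}{5000}\Big).\qquad\blacksquare$$

**Remark 3.1** *The obvious test vector $A\mathbf{u}$ would lead to products of two pre-Gaussian variables, which need not have any exponential moment. The Riesz product is bounded, yet its correlations with the entries can still be computed exactly.*

## 4 Sparse Recovery

We now show that finitely many inequalities of the above type guarantee recovery. They are indexed by pairs of points of the set

$$L:=\{\mathbf{u}\in\mathbb{Z}^N:\ \|\mathbf{u}\|_1\le4s\}.$$

**Theorem 4.1** *Let $A\in\mathbb{R}^{m\times N}$. Assume that for every $\mathbf{u}\in L\setminus\{0\}$ there is a vector $\boldsymbol{\eta}^{\mathbf{u}}\in\mathbb{R}^m$ such that*

$$\langle\boldsymbol{\eta}^{\mathbf{u}},A\mathbf{z}\rangle>0\qquad\text{for all } \mathbf{z}\in L\text{ aligned with }\mathbf{u}. \tag{4}$$

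*Then every $s$-sparse vector $\mathbf{x}\in\mathbb{R}^N$ is the unique solution of $(\mathrm{P}_1)$.*

**Proof.** We begin with the standard null space argument [9]. Let $S$ be the support of $\mathbf{x}$, and suppose that some $\mathbf{x}'\ne\mathbf{x}$ satisfies $A\mathbf{x}'=A\mathbf{x}$ and $\|\mathbf{x}'\|_1\le\|\mathbf{x}\|_1$. Then $\mathbf{v}:=\mathbf{x}-\mathbf{x}'$ is a nonzero vector of $\ker A$, and its restrictions to $S$ and to the complement $\overline S$ obey

$$\|\mathbf{v}_{\overline S}\|_1=\|\mathbf{x}'\|_1-\|\mathbf{x}'_S\|_1\le\|\mathbf{x}\|_1-\|\mathbf{x}'_S\|_1\le\|\mathbf{v}_S\|_1.$$

Rescale $\mathbf{v}$ so that $\|\mathbf{v}\|_1=4s$, and thus $\|\mathbf{v}_S\|_1\ge2s$.

Write $v_j=\sigma_j(n_j+f_j)$ with $\sigma_j=\pm1$, $n_j$ a nonnegative integer, and $0\le f_j<1$. The vector $\mathbf{u}$ with components $u_j:=\sigma_jn_j$ belongs to $L$, and

$$\|\mathbf{u}\|_2^2\ge\sum_{j\in S}n_j\ge\|\mathbf{v}_S\|_1-s\ge s. \tag{5}$$

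The number $k:=\sum_jf_j=4s-\sum_jn_j$ is an integer, and $\mathbf{f}$ lies in the polytope $\{\mathbf{b}\in[0,1]^N:\sum_jb_j=k\}$. The vertices of this polytope belong to $\{0,1\}^N$. Indeed, a point with one fractional component has a second one, and the two can be shifted by small opposite amounts in either direction. It follows that $\mathbf{v}$ is a convex combination of vectors $\mathbf{z}$ of the form

$$z_j=\sigma_j(n_j+b_j),\qquad \mathbf{b}\in\{0,1\}^N,\quad\sum_jb_j=k.$$

Each such $\mathbf{z}$ belongs to $L$ and satisfies $u_jz_j\ge u_j^2$ for all $j$. By (5), it also satisfies $\|\mathbf{z}-\mathbf{u}\|_2^2=k\le4s\le4\|\mathbf{u}\|_2^2$, so that $\|\mathbf{z}\|_2\le3\|\mathbf{u}\|_2$. Thus $\mathbf{z}$ is aligned with $\mathbf{u}$. Averaging (4) over these vectors gives $\langle\boldsymbol{\eta}^{\mathbf{u}},A\mathbf{v}\rangle>0$, which contradicts $A\mathbf{v}=0$. ■

## 5 Main Theorem

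All that is left is to count the points of $L$.

**Theorem 5.1** *Let $A\in\mathbb{R}^{m\times N}$ have independent mean-zero entries such that, for some $\mu,\theta>0$,*

$$\mathbf{E}|a_{i,j}|\ge\mu\qquad\text{and}\qquad\mathbf{E}|a_{i,j}|^{2k}\le(2k)!\,\theta^{2k},\quad k\ge1.$$

*Set $C_1:=10^{-4}(\mu/\theta)^2$ and $C_2:=120000\,(\theta/\mu)^2$. If $1\le s\le N$ and*

$$m\ge C_2\,s\ln(eN/s),$$

*then, with probability at least $1-\exp(-C_1m)$, every $s$-sparse vector $\mathbf{x}\in\mathbb{R}^N$ is the unique solution of $(\mathrm{P}_1)$.*

**Proof.** A point of $L$ is determined by the positive and negative parts of its components, which form $2N$ nonnegative integers with sum at most $4s$. Using $\binom nk\le(en/k)^k$, $s\le N$, and $(3/2)^4\le e^2$, we get

$$\operatorname{card}(L)\le\binom{2N+4s}{4s}\le\Big(\frac{3eN}{2s}\Big)^{4s}\le\Big(\frac{eN}{s}\Big)^{6s}.$$

Take the vectors $\boldsymbol{\eta}^{\mathbf{u}}$ of Theorem 3.1. By a union bound over the pairs $(\mathbf{u},\mathbf{z})$, the probability that (4) fails for some $\mathbf{u}\in L\setminus\{0\}$ is at most

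$$\operatorname{card}(L)^2\exp(-2C_1m)\le\exp\big(12\,s\ln(eN/s)-2C_1m\big)\le\exp(-C_1m),$$

since $C_1C_2=12$. Outside this event, Theorem 4.1 applies. ■

**Remark 5.1** *With $\rho:=\theta/\mu$, the proof in [7] gives the failure probability $2\exp\big(-m/(20736\rho^2+2592\rho)\big)$ under the condition $m\ge(435456\rho^2+54432\rho)(64\rho^2+2)\,s\ln(eN/s)$. Theorem 5.1 therefore implies [7, Theorem 6.1] together with its explicit constants.*
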